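# Quadratizations of generic cubic pseudo-Boolean functions: lower bounds beyond dimension counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratization expresses a pseudo-Boolean function as the minimum of a quadratic polynomial over auxiliary binary variables. For general functions, for symmetric functions and for functions of fixed even degree, the worst-case number of auxiliary variables is of the order of the square root of the number of parameters of the class. We show that this rule fails for cubic functions, for which it predicts $n^{3/2}$. A cubic function of $n$ variables that contains all cubic terms, with generic coefficients, requires $\Omega(n^{5/3}/\ln^{4/3}n)$ auxiliary variables in every quadratization. The bound holds for almost all real coefficients and for explicit integer coefficients with polynomially many bits, and no restriction is placed on the quadratization. We also give families of cubic terms, requiring up to $n^{3/2}/\ln^2 n$ auxiliary variables, for which substituting variables for pairs is optimal up to a constant factor when the coefficients are generic. The main tool is a structure theorem: every distribution on $\{0,1\}^D$ gives probability at least $e^{-k}$ to a subspace in which its support satisfies only $O(D^3\ln^4D/k^2)$ independent homogeneous quadratic equations, for $1\le k\le D$. The exact worst-case order for cubic functions, which is at most $n^2$, remains open.

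## Introduction

A pseudo-Boolean function is a real-valued function of $n$ binary variables. It has a unique multilinear expression

$$f(x)=\sum_{S\subseteq[n]}a_S\,x^S,\qquad x^S=\prod_{i\in S}x_i,$$

where $[n]=\{1,\dots,n\}$, and it is *cubic* if this expression has degree three. Many methods for minimizing such functions accept only quadratic objectives (see (Boros and Hammer 2002) for a survey). It is therefore common to lower the degree first, at the price of additional variables. We use the notion studied in (Anthony et al. 2017).

**Definition 1.** *A* quadratization *of $f:\{0,1\}^n\to\mathbb R$ with $m$* auxiliary variables *is a polynomial $g(x,y)$ of degree at most two such that*

$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for all }x\in\{0,1\}^n.$$

The basic question is how large $m$ must be. This paper is about the first nontrivial degree, which already includes weighted Max-3-SAT. A cubic function has about $n^3/6$ coefficients and a quadratization has about $(n+m)^2/2$. One may thus hope that $O(n^{3/2})$ auxiliary variables always suffice, if they are chosen cleverly enough. We prove that they do not.

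Throughout the paper, the constants hidden in $O$, $\Omega$ and $\Theta$ are absolute, except that they may depend on a fixed degree $d$.

## Literature review

The oldest quadratization procedure replaces a product $x_ix_j$ by a new variable $y$ and adds a large multiple of the penalty

$$x_ix_j-2x_iy-2x_jy+3y \tag{1}$$

(Rosenberg 1975). For a cubic function it suffices to do this for a set of pairs such that each cubic term contains one of them. When all cubic terms are present, the smallest such set has $\lfloor (n-1)^2/4\rfloor$ pairs (Babbush, O'Gorman, and Aspuru-Guzik 2013). This is a bound for one procedure, and it says nothing about other quadratizations.

Other quadratizations can indeed be far smaller. In (Boros, Crama, and Rodríguez-Heck 2018), a positive monomial of degree $n$ is quadratized with $\lceil\log_2n\rceil-1$ auxiliary variables, which is optimal (Boros, Crama, and Rodríguez-Heck 2020). The first of these papers also quadratizes every symmetric function with $O(\sqrt n)$ auxiliary variables, by splitting the Hamming weight into two digits and reading the value of the function from a square table. This matches the lower bound of (Anthony et al. 2016). It also raises the question addressed here. Can one of the three indices of a cubic term be split in a similar way, so that all coefficients fit in a table of side $n^{3/2}$?

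Worst-case lower bounds were obtained in (Anthony et al. 2017) by counting dimensions: $\Omega(2^{n/2})$ for general functions and $\Omega(n^{d/2})$ for fixed degree $d\ge3$. That paper also states matching upper bounds, based on *pairwise covers*, which write each monomial as a product of two halves. When $d$ is odd, however, the larger half has degree $(d+1)/2$, and the construction gives $O(n^{\lceil d/2\rceil})$. For cubic functions the established bounds are thus $\Omega(n^{3/2})$ and $O(n^2)$, and we know of no later improvement of either order.

Theorem 4 below raises the lower bound to $\Omega(n^{5/3}/\ln^{4/3}n)$. In particular, the upper bound $O(n^{d/2})$ is false for $d=3$, whatever construction is used. Theorem 5 shows that the substitution (1) is optimal up to a constant factor for certain families of cubic terms with generic coefficients.

The proof draws on several earlier ideas. Its first step is a quantitative form of the linear-algebraic argument of (Anthony et al. 2017). It leads to a problem about elusive functions in the sense of (Raz 2010), restricted to binary inputs. A related additive statement is proved in (Zhelezov 2017): if $A+A\subseteq\mathbb F_3^n$ contains all binary vectors of weight three, then $|A|=\Omega(n^2)$. In our setting the auxiliary variables are arbitrary functions of $x$, so no such algebraic structure is given. We create it with Theorem 1, which is in the spirit of the large rectangles of (Lovett 2016) and the reweightings of (Barak, Kothari, and Steurer 2017). Its proof uses a variant of operator scaling (Gurvits 2004), and Gaussian observations as in stochastic localization (Eldan 2013). The last step relies on the weak polynomial Freiman–Ruzsa theorem (Gowers et al. 2025).

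## Quadratizations of generic cubic functions

In this section we define the functions to which our bounds apply, and we eliminate the minimization from the problem.

**Definition 2.** *Let $f$ be a cubic function of $n$ variables, and let $\mathcal F$ be the family of triples $S$ with $a_S\neq0$. We call $f$* generic *if $\sum_{S\in\mathcal F}c_Sa_S\ne0$ for all integers $c_S$, not all zero, with $|c_S|<2^{n^5}$.*

No condition is imposed on the terms of degree at most two.

**Observation 1.** *A cubic function is generic if its nonzero cubic coefficients are linearly independent over $\mathbb Q$, which holds for almost all real choices. It is also generic if they are $1,\rho,\rho^2,\dots,\rho^{|\mathcal F|-1}$ with $\rho=2^{n^5}$. These integers have at most $n^8$ bits.*

**Lemma 1.** *Let $n\ge16$, and let $f$ be a generic cubic function having a quadratization with $m\le n^2/2$ auxiliary variables. Then there is a map $v:\{0,1\}^n\to\{0,1\}^{n+m+1}$ such that every monomial $x^S$, $S\in\mathcal F$, equals a quadratic form in $v(x)$.*

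*Proof.* For each $x$ choose a minimizer $y(x)$, and let $v(x)=(1,x,y(x))$. Let $\mathcal W$ be the space of functions spanned by the products $v_iv_j$. It contains $f$ and all functions of degree at most two. Choose a basis $\phi_1,\dots,\phi_q$ of $\mathcal W$ among these products, and note that $q<n^4$.

Assume that $x^T\notin\mathcal W$ for some $T\in\mathcal F$. Then there are $q+1$ points at which the matrix of values of $\phi_1,\dots,\phi_q,x^T$ is nonsingular. For a function $\phi$, let $c(\phi)$ be the determinant of this matrix with $x^T$ replaced by $\phi$. The functional $c$ is linear and vanishes on $\mathcal W$, so $\sum_{S\in\mathcal F}a_Sc(x^S)=0$. Moreover $c(x^T)\ne0$. Each $c(x^S)$ is the determinant of a binary matrix, hence an integer of absolute value at most $(n^4)!<2^{n^5}$. This contradicts Definition 2. □

Here is how Lemma 1 will be used. A cubic polynomial has vanishing fourth differences. Hence the values of $v$ along a five-term arithmetic progression satisfy many quadratic equations. We show next that most of these equations must hold on a whole subspace that contains the values along many progressions. On a subspace the equations can be polarized, and the resulting bilinear identities will force $m$ to be large.

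## Quadratic equations satisfied by binary vectors

This section is independent of quadratizations. Its goal is Theorem 1. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. All projections are orthogonal.

**Definition 3.** *Let $\beta\ge1$. A finitely supported random vector $w\in\mathbb R^r$ is* $\beta$-regular *if, for every symmetric matrix $Q$ with $\|Q\|<1$,*

$$\ln\mathbb E\exp\left(\frac{w^TQw}{\beta}\right)\le-\frac1\beta\ln\det(I-Q). \tag{2}$$

We first show that every distribution on binary vectors has a large part that can be made regular.

**Lemma 2.** *Let $D\ge2$ and $1\le\beta\le D$, and let $\mu$ be a probability distribution on $\{0,1\}^D$ with support $\mathcal S$. There are a subspace $E\subseteq\mathbb R^D$ with $\mu(E)\ge\exp(-13D\ln D/\beta)$ and a random vector with support $E\cap\mathcal S$ that is $\beta$-regular in suitable linear coordinates on $E$.*

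*Proof.* Set $T=100D^2$ and $\kappa=2+\ln T$, so that $\kappa+1\le13\ln D$. Call a pair $(E,A)$ *admissible* if $A$ is a positive definite quadratic form on the subspace $E$, and $E$ is spanned by the points $w\in E\cap\mathcal S$ with $A(w)\le T$. Let $\det_EA$ be the Gram determinant, with respect to $A$, of a basis of the lattice $E\cap\mathbb Z^D$. It equals $1$ if $E=\{0\}$. Define

$$Z(E,A)=\sum_{w\in E\cap\mathcal S}\mu(w)e^{-A(w)/\beta},\qquad \Phi(E,A)=\beta\ln Z(E,A)+\ln\det\nolimits_EA-\kappa\dim E .$$

The function $\Phi$ attains its maximum over admissible pairs. Indeed, there are finitely many choices of $E$. For each of them the positive semidefinite forms satisfying the spanning condition form a compact set, and $\Phi$ tends to $-\infty$ at the singular forms. Let $(E,A)$ be a maximizer, and write $Z=Z(E,A)$.

If $E'\subseteq E$ is spanned by points of $\mathcal S$, then

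$$\det\nolimits_EA\le T^{\dim E-\dim E'}\det\nolimits_{E'}A. \tag{3}$$

To see this, extend a basis of the lattice $E'\cap\mathbb Z^D$ to a basis of $E$ by points $w\in\mathcal S$ with $A(w)\le T$. These vectors generate a sublattice of $E\cap\mathbb Z^D$, so their Gram determinant is at least $\det_EA$. By the Hadamard–Fischer inequality it is at most the right-hand side of (3).

Taking $E'=\{0\}$ gives $\Phi(E,A)\le\beta\ln Z$. On the other hand, the span of $\mathcal S$ with the Euclidean form is admissible and has $\Phi\ge-(\kappa+1)D$, since its Gram determinant is a positive integer. Therefore

$$\mu(E)\ge Z\ge\exp(-13D\ln D/\beta). \tag{4}$$

Let $E'$ be the span of the points $w\in E\cap\mathcal S$ with $A(w)\le T/2$. We claim that $E'=E$. The pair $(E',A)$ is admissible. Since $T/2\ge13D\ln D+\beta\ln(2\beta)$, inequality (4) gives

$$Z(E',A)\ge Z-e^{-T/(2\beta)}\ge\Big(1-\frac1{2\beta}\Big)Z .$$

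Together with (3), this yields $\Phi(E',A)\ge\Phi(E,A)-1+2(\dim E-\dim E')$. The claim follows by maximality.

Choose coordinates on $E$ in which $A(w)=w^Tw$, and give each $w\in E\cap\mathcal S$ the probability $\mu(w)e^{-A(w)/\beta}/Z$. By the claim, the form $I-Q$ is admissible whenever $\|Q\|<1$. The inequality $\Phi(E,I-Q)\le\Phi(E,I)$ is exactly (2). □

**Lemma 3.** *Let $w$ be $\beta$-regular.*

1. *We have $\mathbb E\,ww^T=I$, and $\operatorname{Var}(w^TQw)\le\beta\|Q\|_F^2$ for every square matrix $Q$.*
2. *Let $\zeta=Jw+\xi$, where $J$ is a fixed matrix and $\xi$ is a standard Gaussian vector independent of $w$. If $Q$ is a function of $\zeta$ with $0\preceq Q\preceq I$, then*

$$\mathbb E\,w^TQw\le2\,\mathbb E\operatorname{Tr}Q+\beta\|J\|_F^2 .$$

*Proof.* For the first part we may assume that $Q$ is symmetric. Apply (2) to $\theta Q$ for small real $\theta$. The two sides agree at $\theta=0$. Hence their first derivatives agree there, and their second derivatives are ordered. These are the two assertions.

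For the second part, let $\nu$ be the law of $w$ and $\nu_\zeta$ its conditional law given $\zeta$. For every function $\phi$,

$$\mathbb E_{\nu_\zeta}\phi\le \mathrm{KL}(\nu_\zeta\|\nu)+\ln\mathbb E_\nu e^{\phi},$$

where KL denotes relative entropy. Take $\phi(w)=w^TQw/(2\beta)$. By (2), the last term is at most $-\beta^{-1}\ln\det(I-Q/2)\le\beta^{-1}\operatorname{Tr}Q$. The mean of the first term is the mutual information of $w$ and $\zeta$. This is at most the mean relative entropy of $N(Jw,I)$ with respect to $N(0,I)$, which is $\frac12\mathbb E|Jw|^2=\frac12\|J\|_F^2$. Averaging and multiplying by $2\beta$ completes the proof. □

The next lemma chooses a convenient basis for a space of quadratic equations.

**Lemma 4.** *Let $\mathcal L$ be a space of symmetric $r\times r$ matrices of dimension $M\ge1$. There are a basis $\Gamma_1,\dots,\Gamma_M$ of $\mathcal L$ and a positive definite matrix $C$ such that*

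$$\operatorname{Tr}(\Gamma_aC^{-1}\Gamma_b)=\delta_{ab},\qquad\sum_a\Gamma_a^2=C^2-C. \tag{5}$$

*Moreover, $\operatorname{Tr}C=M+r$ and $\|C\|\le r+1$.*

*Proof.* Start with any basis. For positive definite $\Sigma$, let

$$\Psi(\Sigma)=\ln\det\big[\operatorname{Tr}(\Gamma_a\Sigma\Gamma_b)\big]_{a,b}+\ln\det\Sigma+\operatorname{Tr}\Sigma^{-1}.$$

The first term is at least $M\ln\lambda_{\min}(\Sigma)$ plus a constant. Thus $\Psi\to\infty$ when an eigenvalue of $\Sigma$ tends to $0$ or to $\infty$, and $\Psi$ has a minimizer $\Sigma=C^{-1}$. A change of basis only adds a constant to $\Psi$, so we may choose the basis to satisfy the first equation in (5). The gradient of $\Psi$ at the minimizer is then $\sum_a\Gamma_a^2+C-C^2$, which gives the second equation.

Multiplying the second equation by $C^{-1}$ and taking traces gives $M=\operatorname{Tr}C-r$. Finally, let $z$ be a unit eigenvector of $C$ with eigenvalue $c$. The matrices $C^{-1/2}\Gamma_a$ are orthonormal, so Bessel's inequality gives

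$$c-1=\sum_a|\Gamma_aC^{-1/2}z|^2=\sum_{j=1}^r\sum_a\langle C^{-1/2}\Gamma_a,ze_j^T\rangle^2\le r .\qquad\square$$

We now come to the central step. If $w$ satisfies many quadratic equations, then two very noisy observations of $w$ reveal a small subspace that contains much of $w$. Lemma 3 forbids this.

**Lemma 5.** *Let $w\in\mathbb R^r$ be $\beta$-regular, with $r\ge1$, and let $\ell=1+\ln r$. The space of quadratic forms that vanish on the support of $w$ has dimension $M=O(r\beta^2\ell^2)$.*

*Proof.* Assume $M\ge1$, and apply Lemma 4 to this space. Let $c_1\ge\dots\ge c_r$ be the eigenvalues of $C$. Choose $p$ maximizing $pc_p$, and set $\gamma=c_p$. Then $c_i\le p\gamma/i$ for all $i$, and so

$$M\le\operatorname{Tr}C\le p\gamma\ell. \tag{6}$$

Let $\varepsilon=1/100$. If $\gamma<8\beta^2\ell/\varepsilon^3$, then (6) proves the lemma. Assume therefore that

$$\gamma\ge8\beta^2\ell/\varepsilon^3. \tag{7}$$

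We will show that $p\le6$. This suffices, because (6) and $\gamma\le r+1$ then give $M\le6(r+1)\ell$.

*Step 1: a subspace on which the equations are strong.* Let $P$ be the projection onto the first $\min(8p,r)$ eigenvectors of $C$, and define

$$H=\sum_a\Gamma_aP\Gamma_a,\qquad H'=\sum_a\Gamma_a(I-P)\Gamma_a .$$

Both matrices are positive semidefinite, and $H+H'=C^2-C$ has at least $p$ eigenvalues that are at least $\gamma^2/2$. Furthermore,

$$\operatorname{Tr}H'=\operatorname{Tr}\big((I-P)(C^2-C)\big)\le\sum_{i>8p}(p\gamma/i)^2\le p\gamma^2/8 .$$

So $H'$ has at most $p/2$ eigenvalues larger than $\gamma^2/4$. Let $q$ be the number of eigenvalues of $H$ that are at least $\gamma^2/4$. By Weyl's inequality, $q\ge p/2$.

Let $P_0$ be the projection onto the corresponding eigenvectors of $H$. Let $W$ be the inverse of $H$ on the range of $P_0$, extended by zero on the orthogonal complement. Then

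$$WH=P_0,\qquad\tau:=\operatorname{Tr}(WHW)\le4q/\gamma^2 .$$

*Step 2: two observations.* Set $\sigma_1^2=\beta/\varepsilon$ and $\sigma_2^2=\beta\gamma\ell/\varepsilon$. By (7),

$$2\sigma_1^2\sigma_2^2\tau\le\varepsilon q. \tag{8}$$

Let $\xi,\xi'$ be standard Gaussian vectors in $\mathbb R^r$, independent of each other and of $w$, and put

$$u=P(w+\sigma_1\xi),\qquad h=\sigma_2C^{-1/2}\xi',\qquad u'=w+h .$$

The pair $(u,u')$ is a function of $Jw+(\xi,\xi')$, where $J$ has the two blocks $\sigma_1^{-1}P$ and $\sigma_2^{-1}C^{1/2}$. By (6), $\beta\|J\|_F^2\le8\varepsilon p+\varepsilon p\le18\varepsilon q$. Hence Lemma 3 gives

$$\mathbb E\,w^TQw\le2\,\mathbb E\operatorname{Tr}Q+18\varepsilon q \tag{9}$$

for every function $Q$ of $(u,u')$ with $0\preceq Q\preceq I$.

Define the matrices

$$B(z,z')=\sum_a(\Gamma_az)(\Gamma_az')^T,\qquad Y=B(u,u')-H,\qquad N=B(u,w)-H .$$

Note that $Y$ is a function of the observations, and that $Y=N+B(u,h)$. Since $w^T\Gamma_aw=0$ for all $a$,

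$$B(u,u')w=\sum_a(h^T\Gamma_aw)\,\Gamma_au=B(u,w)h .$$

That is, $(H+Y)w=H(u'-w)+Nh$. Multiplying by $W$, we obtain

$$2P_0w=P_0u'-WYw+WNh. \tag{10}$$

*Step 3: the error terms.* Let

$$Q_{ij}=\sum_aP\Gamma_aWe_ie_j^TC^{-1/2}\Gamma_a .$$

The $(i,j)$ entry of $WNC^{-1/2}$ is $(w+\sigma_1\xi)^TQ_{ij}w-\operatorname{Tr}Q_{ij}$. By Lemma 3, its second moment is at most $(\beta+\sigma_1^2)\|Q_{ij}\|_F^2$. By (5),

$$\sum_{i,j}\|Q_{ij}\|_F^2=\sum_{a,b}\operatorname{Tr}(W\Gamma_aP\Gamma_bW)\operatorname{Tr}(\Gamma_aC^{-1}\Gamma_b)=\tau .$$

As $h$ is independent of $N$, it follows from (8) that

$$\mathbb E|WNh|^2=\sigma_2^2\,\mathbb E\|WNC^{-1/2}\|_F^2\le\sigma_2^2(\beta+\sigma_1^2)\tau\le\varepsilon q. \tag{11}$$

Next, $h$ is independent of $u$, and we have $\mathbb E\langle\Gamma_ah,\Gamma_bh\rangle=\sigma_2^2\delta_{ab}$ and $\mathbb E\,uu^T=(1+\sigma_1^2)P$. Thus

$$\mathbb E\|WB(u,h)\|_F^2=\sigma_2^2\sum_a\mathbb E|W\Gamma_au|^2=\sigma_2^2(1+\sigma_1^2)\tau\le\varepsilon q. \tag{12}$$

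Let $P_1$ be the projection onto the eigenvectors of $C$ with eigenvalue larger than $\sigma_2^2$. Its rank is at most $\operatorname{Tr}C/\sigma_2^2\le2\varepsilon q$, and $I-P_1\preceq\sigma_2^2C^{-1}$. Let $X=WY(I-P_1)$. From $Y=N+B(u,h)$, (11) and (12), we get

$$\mathbb E\|X\|_F^2\le4\varepsilon q. \tag{13}$$

*Step 4: a small subspace close to $P_0w$.* Using the singular value decomposition, write $X=X_1+X_2$, where $X_1$ collects the singular values larger than $1$. Let $\Pi$ be the projection onto the space spanned by $P_0u'$ and by the ranges of $WYP_1$ and $X_1$. This space lies in the range of $P_0$, and it is a function of $(u,u')$. Since $\operatorname{rank}X_1\le\|X\|_F^2$, we have $\mathbb E\operatorname{Tr}\Pi\le1+6\varepsilon q$.

Applying (9) to $\Pi$ and to $X_2^TX_2$, and using (13), gives

$$\mathbb E|\Pi w|^2\le2+30\varepsilon q,\qquad\mathbb E|X_2w|^2\le26\varepsilon q .$$

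By (10), $2(P_0-\Pi)w=(I-\Pi)(WNh-X_2w)$. Hence

$$\mathbb E|(P_0-\Pi)w|^2\le\tfrac12(\varepsilon q+26\varepsilon q)\le14\varepsilon q .$$

Altogether,

$$q=\mathbb E|P_0w|^2=\mathbb E|\Pi w|^2+\mathbb E|(P_0-\Pi)w|^2\le2+0.44\,q .$$

Therefore $q\le3$ and $p\le6$, as required. □

**Theorem 1.** *Let $D\ge2$ and $1\le k\le D$, and let $\mu$ be a probability distribution on $\{0,1\}^D$ with support $\mathcal S$. There is a subspace $E\subseteq\mathbb R^D$ with $\mu(E)\ge e^{-k}$ such that the quadratic forms on $E$ that vanish on $E\cap\mathcal S$ form a space of dimension $O(D^3\ln^4D/k^2)$.*

*Proof.* Let $\beta=13D\ln D/k$, which is at least $1$. If $\beta\le D$, apply Lemmas 2 and 5 (there is nothing to prove when $E=\{0\}$). If $\beta>D$, take $E=\mathbb R^D$. The dimension is then at most $D^2\le D\beta^2$. □

**Remark 1.** *The expression $D^3/k^2$ cannot be improved in general.* Take $t$ blocks of $a\ge32$ independent uniform bits $z_i$, and let $w$ list the products $w_{ij}=z_iz_j$ of distinct bits in the same block. Then $D=t\binom a2$. Let $k=ta/10$. If $\mu(E)\ge e^{-k}$, then by the Sauer–Shelah lemma the vectors $z$ with $w\in E$ shatter a set of at least $ta/4$ bits. The coordinates $w_{ij}$ within this set are linearly independent on $E$. Any four of its bits in one block give an equation $w_{ij}w_{i'j'}=w_{ii'}w_{jj'}$. By convexity, this yields $\Omega(ta^4)=\Omega(D^3/k^2)$ independent equations on $E$.

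## A lower bound for quadratizations of cubic functions

In this section we combine Lemma 1 and Theorem 1 to obtain the main result. We need the following known fact from additive combinatorics.

**Theorem 2.** *Let $\Delta\ge2$, and let $A\subset\mathbb Z^d$ be a finite nonempty set in which the equation $a_1+a_2=a_3+a_4$ has at least $|A|^3/\Delta$ solutions. Then some subset of $A$ of size at least $\Delta^{-O(1)}|A|$ has affine dimension $O(\ln\Delta)$. The constants do not depend on $d$.*

This combines two published theorems. The Balog–Szemerédi–Gowers theorem gives $A_1\subseteq A$ with $|A_1|\ge\Delta^{-O(1)}|A|$ and $|A_1+A_1|\le\Delta^{O(1)}|A_1|$ (Tao and Vu 2006, Section 2.5). By (Gowers et al. 2025, Theorem 1.3), a finite set $A_1\subset\mathbb Z^d$ with $|A_1+A_1|\le K|A_1|$ has a subset of size at least $K^{-O(1)}|A_1|$ and of dimension $O(\ln K)$.

Let $G=\{0,1,\dots,L-1\}^s$, and let $v$ be any map from $G$ to integer vectors of a fixed length. Consider a set $R\subseteq G\times G$ such that $2a-a'\in G$ for all $(a,a')\in R$, and call $2a-a'$ the *centre* of the pair. A *rectangle* of $R$ is a tuple $(a_0,a_1,a'_0,a'_1)$ such that all four pairs $(a_i,a'_j)$ are in $R$. Let $U(R)$ be the real span of the vectors

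$$\sum_{i,j\in\{0,1\}}(-1)^{i+j}\,v(2a_i-a'_j)$$

over all rectangles of $R$.

**Lemma 6.** *If $|R|\ge L^{2s}/\Delta$ with $\Delta\ge2$, then there is a set $A$ of centres of pairs in $R$, with $|A|\ge\Delta^{-O(1)}L^s$, such that the span of $v(A)$ has dimension $O(\ln\Delta)$ modulo $U(R)$.*

*Proof.* The space $U(R)$ is spanned by integer vectors, so it is the kernel of an integer matrix $\pi$. Let $\hat A$ be the set of points $(z,\pi v(z))$, where $z$ ranges over the centres. Each centre belongs to at most $L^s$ pairs, so $L^s/\Delta\le|\hat A|\le L^s$.

By two applications of the Cauchy–Schwarz inequality, $R$ has at least $|R|^4/L^{4s}\ge L^{4s}/\Delta^4$ rectangles. The four centres of a rectangle satisfy $z_{00}+z_{11}=z_{01}+z_{10}$. By the definition of $U(R)$, so do the corresponding points of $\hat A$. A rectangle is determined by its four centres and by $a_0$. Hence $\hat A$ contains at least $L^{3s}/\Delta^4\ge|\hat A|^3/\Delta^4$ solutions of this equation, and Theorem 2 gives the result. □

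**Lemma 7.** *If $A\subseteq G$ and $|A|>2^sL^{9s/10}$, then there is a set $I\subseteq[s]$ with $|I|>9s/10$ such that the monomials $z^S$, $S\subseteq I$, are linearly independent as functions on $A$.*

*Proof.* Order the monomials by degree and then lexicographically. Call a monomial *standard* if, as a function on $A$, it is not a linear combination of smaller ones. The standard monomials form a basis of the functions on $A$, so there are $|A|$ of them. Every divisor of a standard monomial is standard. Moreover, $z_i^L$ is not standard, because $\prod_{j=0}^{L-1}(z_i-j)$ vanishes on $G$.

At most $2^sL^{9s/10}$ monomials have all exponents below $L$ and involve at most $9s/10$ variables. So some standard monomial involves more variables, and we take $I$ to be their set of indices. □

Let $\mathcal H$ be a family of triples of $[s]$, and let $V_1,\dots,V_s\subseteq[n]$ be disjoint sets of size $b$. The *$b$-fold blow-up* of $\mathcal H$ consists of all triples with one element in each of $V_i,V_j,V_k$, for some $\{i,j,k\}\in\mathcal H$.

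**Theorem 3.** *There is an absolute constant $b$ with the following property. Let $\mathcal H$ be a family of $t\ge1$ triples of $[s]$, with no element in more than $5t/s$ of them. Let $f$ be a generic cubic function of $n$ variables whose cubic terms include a $b$-fold blow-up of $\mathcal H$. If $f$ has a quadratization with $m$ auxiliary variables, then*

$$n+m+1=\Omega\left(\min\left\{\frac ts,\ \Big(\frac{s^2t}{\ln^4n}\Big)^{1/3}\right\}\right).$$

*Proof.* The integer $b\ge16$ is fixed in the last step, and no constant before that depends on it. Put $L=2^b$ and $r=n+m+1$. Since $t/s\le n^2$, we may assume that $m\le n^2/2$.

Read the variables in $V_i$ as the binary digits of an integer $z_i$, and set all other variables to zero. The map of Lemma 1 becomes a map $v:G\to\{0,1\}^r$. For $S\in\mathcal H$, the monomial $z^S$ is a linear combination of monomials of the blow-up. Consequently there are symmetric bilinear forms $\Gamma_\lambda$ on $\mathbb R^r$, depending linearly on $\lambda\in\mathbb R^{\mathcal H}$, such that

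$$\Gamma_\lambda\big(v(z),v(z)\big)=\sum_{S\in\mathcal H}\lambda_Sz^S\qquad\text{for all }z\in G. \tag{14}$$

*Step 1: polarization.* A *progression* is a tuple $\omega=(\omega_{-2},\dots,\omega_2)$ of points of $G$ with constant difference, possibly zero. It corresponds to a pair of endpoints that are congruent modulo $4$, so there are $L^{2s}/4^s$ progressions. Let $(\alpha_{-2},\dots,\alpha_2)=(1,-4,6,-4,1)$. The right-hand side of (14) has degree at most three, and therefore

$$\sum_{j=-2}^2\alpha_j\,\Gamma_\lambda\big(v(\omega_j),v(\omega_j)\big)=0. \tag{15}$$

This is a quadratic equation in the binary vector $w(\omega)=(v(\omega_{-2}),\dots,v(\omega_2))$ of length $D=5r$. Apply Theorem 1, with $k=s$, to the distribution of $w(\omega)$ for a uniformly random progression. Let $E$ be the resulting subspace, and let $\mathcal P$ be the set of progressions with $w(\omega)\in E$. Then $|\mathcal P|\ge L^{2s}/11^s$.

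Let $\Lambda$ be the space of those $\lambda$ for which the quadratic form in (15) vanishes on all of $E$. By Theorem 1, its codimension in $\mathbb R^{\mathcal H}$ is

$$M_0=O(r^3\ln^4n/s^2).$$

A quadratic form that vanishes on a subspace has a vanishing polar form there. Hence

$$\sum_{j=-2}^2\alpha_j\,\Gamma_\lambda\big(v(\omega_j),v(\omega'_j)\big)=0\qquad\text{for all }\lambda\in\Lambda\text{ and }\omega,\omega'\in\mathcal P. \tag{16}$$

*Step 2: elimination of four terms.* A progression is determined by the pair $(\omega_1,\omega_2)$, and also by the pair $(\omega_{-1},\omega_{-2})$. Both pairs have centre $\omega_0$. Let $R_+$ and $R_-$ be the sets of these pairs for $\omega\in\mathcal P$.

Take the alternating sum of (16) as $\omega$ ranges over a rectangle of $R_+$ and $\omega'$ ranges over a rectangle of $R_-$. The sum over $\omega$ cancels the terms $j=1,2$. The sum over $\omega'$ cancels the terms $j=-1,-2$. Only $j=0$ remains, and we conclude that

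$$\Gamma_\lambda(u,u')=0\qquad\text{for all }\lambda\in\Lambda,\ u\in U(R_+),\ u'\in U(R_-). \tag{17}$$

*Step 3: a set on which few cubic polynomials are independent.* Call $z\in G$ *popular* if it is the middle term of at least $L^s/(2\cdot11^s)$ progressions of $\mathcal P$. At least half of the progressions of $\mathcal P$ have a popular middle term. Apply Lemma 6 to their pairs in $R_+$. We obtain a set $A_1$ of at least $e^{-O(s)}L^s$ popular points such that the span of $v(A_1)$ has dimension $O(s)$ modulo $U(R_+)$.

At least $e^{-O(s)}L^{2s}$ progressions of $\mathcal P$ have their middle term in $A_1$. Apply Lemma 6 to their pairs in $R_-$. We obtain $A\subseteq A_1$ with

$$|A|\ge e^{-C_1s}L^s,$$

where $C_1$ is an absolute constant, such that the span $V$ of $v(A)$ has dimension $O(s)$ modulo $U(R_-)$ as well.

Thus $U=V\cap U(R_+)\cap U(R_-)$ has codimension $O(s)$ in $V$. The symmetric bilinear forms on $V$ that vanish on $U\times U$ form a space of dimension at most $(\dim V-\dim U)\dim V=O(sr)$. By (17), this space contains the restriction of $\Gamma_\lambda$ for every $\lambda\in\Lambda$. It follows from (14) that the monomials $z^S$, $S\in\mathcal H$, span a space of functions on $A$ of dimension at most $O(sr)+M_0$.

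*Step 4: comparison.* Fix $b$ so large that $L^{1/10}>2e^{C_1}$. Then Lemma 7 applies to $A$. The resulting set $I$ misses fewer than $s/10$ elements, so it contains at least $t-\frac s{10}\cdot\frac{5t}s=\frac t2$ triples of $\mathcal H$. Their monomials are independent on $A$. Therefore

$$\frac t2\le O(sr)+O\left(\frac{r^3\ln^4n}{s^2}\right).$$

One of the two terms on the right is at least $t/4$, which proves the theorem. □

**Theorem 4.** *For all sufficiently large $n$, every quadratization of a generic cubic function of $n$ variables that contains all $\binom n3$ cubic terms has*

$$\Omega\left(\frac{n^{5/3}}{\ln^{4/3}n}\right)$$

*auxiliary variables.*

*Proof.* Apply Theorem 3 with $s=\lfloor n/b\rfloor$ and with $\mathcal H$ the family of all triples of $[s]$. Here $t=\Theta(n^3)$, and each element lies in $3t/s$ triples. □

By Observation 1, Theorem 4 has the following consequence.

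**Corollary 1.** *For large $n$, almost every cubic function of $n$ variables, with respect to Lebesgue measure on the coefficients, requires $\Omega(n^{5/3}/\ln^{4/3}n)$ auxiliary variables. So does the explicit function $\sum_{i\ge0}2^{in^5}x^{S_i}$, where $S_0,S_1,\dots$ is any enumeration of the triples of $[n]$.*

## A tight bound for the substitution of pairs

In this section we describe families of cubic terms for which Theorem 3 determines the number of auxiliary variables up to a constant factor. They are obtained by multiplying a set of quadratic terms by many different variables.

**Theorem 5.** *There is a constant $C_2$ such that, for all sufficiently large $n$ and all $p$ with $C_2n\le p\le n^{3/2}/\ln^2n$, some family $\mathcal F$ of $\Theta(np)$ triples of $[n]$ has the following properties.*

1. *Every cubic function whose cubic terms lie in $\mathcal F$ has a quadratization with at most $p$ auxiliary variables, each of which replaces a pair.*
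2. *Every generic cubic function whose family of cubic terms is $\mathcal F$ requires $\Omega(p)$ auxiliary variables in every quadratization.*

*Proof.* Let $b$ be as in Theorem 3, and set $s_0=\lfloor n/(3b)\rfloor$, $s=3s_0$ and $\delta=\lfloor p/(b^2s_0)\rfloor$. If $C_2$ and $n$ are large, then $1\le\delta\le s_0$. Split $[s]$ into three parts of size $s_0$, and take a $\delta$-regular bipartite graph between the second and third parts. Let $\mathcal H$ consist of all triples formed by an edge of this graph and an element of the first part. Then $t=s_0^2\delta=\Theta(np)$, and each element lies in $3t/s$ triples. Let $\mathcal F$ be a $b$-fold blow-up of $\mathcal H$.

The edges of the graph give $b^2s_0\delta\le p$ pairs of variables, and every triple of $\mathcal F$ contains one of them. Substituting these pairs with the penalty (1) proves the first part.

For the second part, note that $t/s=\Omega(p)$. Since $p^2\le n^3/\ln^4n$, we also have $s^2t/\ln^4n=\Omega(n^3p/\ln^4n)=\Omega(p^3)$. Theorem 3 gives $n+m+1=\Omega(p)$, and hence $m=\Omega(p)$ when $C_2$ is large enough. □

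For these families, counting dimensions gives a bound of order $\sqrt{np}$ only. At the upper end of the range, this is smaller than the true value by a factor of order $n^{1/4}/\ln n$.

## Conclusion

We have shown that the number of parameters of a class of functions does not determine the size of its quadratizations, even in degree three. Generic cubic functions with all terms present require $\Omega(n^{5/3}/\ln^{4/3}n)$ auxiliary variables. The square-root bound that holds for symmetric functions therefore has no analogue for them. For the families of Theorem 5 with generic coefficients, no quadratization improves on the substitution of pairs by more than a constant factor.

We have not determined the worst-case order for cubic functions. We conjecture that it is $n^{2-o(1)}$, in agreement with the term $t/s$ of Theorem 3. By Remark 1, this cannot be reached by improving the powers of $D$ and $k$ in Theorem 1, and a proof would have to use more of the structure of the equations (15).

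Two other questions remain. Our bounds require generic coefficients, and they say nothing about cubic functions with small integer coefficients. It is also open whether the lower bound $\Omega(n^{d/2})$ can be improved for odd degrees $d\ge5$.

## References

Anthony, M.; Boros, E.; Crama, Y.; and Gruber, A. 2016. Quadratization of symmetric pseudo-Boolean functions. *Discrete Applied Mathematics* 203:1–12.

Anthony, M.; Boros, E.; Crama, Y.; and Gruber, A. 2017. Quadratic reformulations of nonlinear binary optimization problems. *Mathematical Programming* 162(1-2):115–144.

Babbush, R.; O'Gorman, B.; and Aspuru-Guzik, A. 2013. Resource efficient gadgets for compiling adiabatic quantum optimization problems. *Annalen der Physik* 525(10-11):877–888.

Barak, B.; Kothari, P. K.; and Steurer, D. 2017. Quantum entanglement, sum of squares, and the log rank conjecture. In *Proceedings of the 49th ACM Symposium on Theory of Computing*, 975–988.

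Boros, E., and Hammer, P. L. 2002. Pseudo-Boolean optimization. *Discrete Applied Mathematics* 123(1):155–225.

Boros, E.; Crama, Y.; and Rodríguez-Heck, E. 2018. Quadratizations of symmetric pseudo-Boolean functions: sub-linear bounds on the number of auxiliary variables. In *International Symposium on Artificial Intelligence and Mathematics*.

Boros, E.; Crama, Y.; and Rodríguez-Heck, E. 2020. Compact quadratizations for pseudo-Boolean functions. *Journal of Combinatorial Optimization* 39:687–707.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23(2):532–569.

Gowers, W. T.; Green, B.; Manners, F.; and Tao, T. 2025. On a conjecture of Marton. *Annals of Mathematics* 201(2):515–549. arXiv:2311.05762.

Gurvits, L. 2004. Classical complexity and quantum entanglement. *Journal of Computer and System Sciences* 69(3):448–484.

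Lovett, S. 2016. Communication is bounded by root of rank. *Journal of the ACM* 63(1):1–9.

Raz, R. 2010. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing* 6:135–177.

Rosenberg, I. G. 1975. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle* 17:71–74.

Tao, T., and Vu, V. 2006. *Additive combinatorics*. Cambridge: Cambridge University Press.

Zhelezov, D. 2017. Discrete spheres and arithmetic progressions in product sets. *Acta Arithmetica* 178:235–248.
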